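# The capacity of unpaired experiments and the width of Markov Link Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Two discrete measurements $X$ and $Y$ are never made on the same individual. Each is recorded with an experiment label $L$ that is independent of $Y$ given $X$. When the number $N_L$ of experiments is smaller than the number $N_X$ of values of $X$, the joint law of $(X,Y)$ can in general only be bounded. We determine how tight the bounds can be when sample sizes are unlimited.

First, if $Y$ is replaced by an independent draw with probability $c>0$, no choice of experiments certifies more than $\frac12(N_L-1)\log(1/c)$ nats of mutual information. This is sharp to half a bit per experiment. Second, for $C\log N_X\le N_L\le N_X/C$, one randomized design bounds the error rate of any link with expected relative width $O(\log(N_X/N_L)/N_L)$. For a noisy copy of a uniform variable, no design improves on this order. Third, for Gaussian designs with $N_L$ proportional to $\log N_X$ and no greatly overrepresented value of $X$, an explicit convex program gives the asymptotic sharp bounds, up to an arbitrarily small relative change in $N_L$. This last result holds for every link and every bounded functional fixed in advance.

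## 1 Introduction

Unpaired measurement integration asks what can be learned about two measurements $X,Y$ that are never made together. The marginals alone yield classical bounds [2, 3]. Loper *et al* [1] added a label $L$, observed in both datasets and independent of $Y$ given $X$. In their application, $X$ is a cell type, $Y$ is a noisier type call from a second technology, and $L$ names the Cre/Lox experiment that selected the cell. They showed that the *link* $\beta=P(Y\mid X)$ is generally unidentifiable when $N_L<N_X$, and they constructed Markov Link Intervals that cover it.

Their theory does not say how wide these intervals are. They explored the widths by simulation and proposed further experiments where the intervals were vacuous. This leaves open how many experiments are needed, and of what kind.

The existing answers concern exact recovery. Schur *et al* [4] give rank and null-space conditions under which unpaired experiments identify dense or sparse coefficients. Face counts of random polytopes give sharp thresholds for recovering one sparse nonnegative vector [5], including in logarithmic dimension [6, 7]. These results do not evaluate the bounds for a noisy link that remains unidentified. The compatible links form a set of martingale couplings. Such sets are unstable in dimension two or more unless a nondegeneracy condition holds [8, 9], so approximately compatible links need not reveal the true bounds.

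In this paper we answer the question in the limit of unlimited samples. Theorem 1 finds, to half a bit per experiment, the most dependence that any design can certify for a link with a noise floor. Theorem 2 finds the optimal order of the interval widths for $C\log N_X\le N_L\le N_X/C$, together with a design that attains it. Theorem 3 computes the asymptotic bounds for an arbitrary link under a Gaussian design of logarithmic size, provided no type is greatly overrepresented.

Several tools come from elsewhere.

- Theorem 1 uses a discrete version of Eldan's stochastic localization [10], read as an information channel as in [11]. The closest result is the self-coupling inequality of Zou *et al* [12]. It has the sharp Gaussian constant, but it controls a correlation. Observational equivalence requires an entire conditional mean to be prescribed.
- The design in Theorem 2 adapts hashing with bit tests from data streams [13]. The matching lower bound is a rank inequality related to those of Rankin [14], Alon [15] and Malykhin [16]. Those results require a Gram matrix or two-sided bounds on the entries, and we have neither. We use a quadratic program in the manner of Motzkin and Straus [17].
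- Theorem 3 uses random coding and the Gaussian tradeoff between correlation and information [18]. The main additional work is to meet the constraints exactly, with no nondegeneracy assumption.

## 2 Formal problem statement and notation

Let $L,X,Y$ take finitely many values, with $L$ independent of $Y$ given $X$. Write $N=N_X$ and $m=N_L-1$. Let $P$ be the law of $(X,Y)$, with positive marginals $p$ and $w$. Its *columns* are the vectors $P_y=P(X=\cdot\mid Y=y)$. Let $\Pi$ be the set of all couplings of $p$ and $w$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

The *design* is the family of points $a_x=(\Pr(L=\ell\mid X=x))_{\ell\le m}\in\mathbb R^m$. The couplings that reproduce the laws of $(L,X)$ and $(L,Y)$ form the observational equivalence class
$$\mathcal E=\Big\{Q\in\Pi:\ \sum_xQ_y(x)a_x=\sum_xP_y(x)a_x\ \text{ for all }y\Big\}.$$
An invertible affine map of $\mathbb R^m$ leaves $\mathcal E$ unchanged. Any $N$ points of $\mathbb R^m$ can therefore serve as a design, after being shrunk into the simplex.

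For a function $f$ with values in $[0,1]$, put
$$U(f)=\max_{Q\in\mathcal E}\mathbb E_Qf(X,Y).$$
The sharp interval for $\mathbb E_Pf$ is $[1-U(1-f),\,U(f)]$. Similarly, $[\beta^-_{x,y},\beta^+_{x,y}]$ denotes the range of $Q(x,y)/p_x$ over $\mathcal E$. By [1, Theorem 4] and compactness, this range is the large-sample limit of the Markov Link Interval. Linear programming duality gives
$$U(f)=\min\big\{\mathbb E_Ps:\ s(x,y)=u(x)+g_y(a_x)\ge f(x,y),\ \text{each }g_y\text{ affine}\big\}.\tag{1}$$

We say that $P$ has *noise floor* $c\in(0,1)$ if $P(x,y)\ge c\,p_xw_y$ for all $x,y$. The basic example is the *noisy copy*, in which $p$ is uniform and
$$\beta=(1-c)I+c\,\mathbf 1\mathbf 1^T/N.$$
This is the second simulation model of [1], with uniform frequencies. When $X$ and $Y$ share an alphabet, we call $P(X\ne Y)$ the *error rate*.

## 3 What $N_L$ experiments can certify

We begin with a limit on all designs. The dependence that the data certify is $\min_{Q\in\mathcal E}I_Q(X;Y)$. Let $\mathrm{Cap}(m,c)$ be its supremum over all alphabets, all designs with $m+1$ experiments, and all laws with noise floor $c$.

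**Theorem 1 (Capacity).** *For every $m\ge1$ and $0<c<1$,*
$$\frac m2\log\frac1{c(2-c)}\ \le\ \mathrm{Cap}(m,c)\ \le\ \frac m2\log\frac1c .$$

The two sides differ by less than half a bit per experiment. The upper bound covers designs chosen adaptively or with full knowledge of the link. Some noise is necessary for such a bound. If $Y=X$ and the $a_x$ are distinct, every $Q\in\mathcal E$ has $\mathbb E_Q\|a_X-a_Y\|^2=0$, so two experiments identify the link.

For the noisy copy with fixed $c$, Theorem 1 and Fano's inequality show that $o(\log N)$ experiments cannot exclude an error rate of $1-o(1)$. Beyond the logarithmic scale, the optimal widths are as follows.

**Theorem 2 (Optimal width).** *There is an absolute constant $C$ with the following property. Let $N_X\ge2$ and $C\log N_X\le N_L\le N_X/C$, and put*
$$r=\frac{\log(N_X/N_L)}{N_L}.$$

1. *There is a random design, whose law depends only on $N_X$ and $N_L$, such that for every $P$ and all $x,y$,*
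$$\mathbb E\big(\beta^+_{x,y}-\beta^-_{x,y}\big)\le Cr\,\frac{P(X\ne x,\,Y=y)}{P(X=x)} .$$
*If $X$ and $Y$ share an alphabet, the interval for the error rate has expected width at most $Cr\,P(X\ne Y)$.*

2. *For the noisy copy with $c\le1/2$ and every design, the interval for the error rate has width at least $cr/16$. The average of $\beta^+_{x,x}-\beta^-_{x,x}$ over $x$ is also at least $cr/16$.*

The intervals in part 1 contain the truth for every draw of the design. Randomness affects only their width. No sparsity is assumed.

Our last theorem treats unstructured experiments. For real $n>0$ and a probability vector $q$, define
$$\theta_n(t)=\sqrt{1-t^{2/n}},\qquad \Theta_n(q)=\sum_xq(x)\,\theta_n(q(x)),$$
$$V_n(f)=\max\big\{\mathbb E_Qf:\ Q\in\Pi,\ \ \|Q_y-P_y\|\le\Theta_n(Q_y)\ \text{ for all }y\big\}.$$
The function $t\theta_n(t)$ is concave, being the geometric mean of $t$ and $t-t^{1+2/n}$. Thus $V_n$ is the value of a deterministic convex program.

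**Theorem 3 (Sharp bounds under Gaussian designs).** *Let $m\to\infty$ along any deterministic sequence of laws $P$ and functions $f$ with values in $[0,1]$ such that*
$$\frac{\log N}{m}\to\rho\in(0,\infty),\qquad \max_xp_x\le \frac{e^{o(m)}}N .$$
*Let the $a_x$ be independent $\mathcal N(0,I_m)$ vectors. Then for every $\epsilon\in(0,1)$, with probability tending to one,*
$$V_{(1+\epsilon)m}(f)-\epsilon\ \le\ U(f)\ \le\ V_{(1-\epsilon)m}(f)+\epsilon .$$

The theorem places no condition on the link or on the number of values of $Y$. It says that an alternative column can differ from the true one by an amount set by how diffuse the alternative is. The change in $m$ allows for jumps in the limit, such as the one in Corollary 5.

## 4 Two examples

Work under the assumptions of Theorem 3, and put $\theta=\sqrt{1-e^{-2\rho}}$.

**Corollary 4 (Noisy copy).** *For the noisy copy with fixed $c$, the sharp interval for the error rate converges in probability to*
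$$\left[\frac c{1+\theta},\ \min\Big\{1,\frac c{1-\theta}\Big\}\right].$$

**Corollary 5 (Coarse classes).** *Fix $k\ge2$, and let each $P_y$ be uniform on $k$ types. Let $f$ indicate the pairs with $P(x,y)=0$. In probability, $U(f)\to0$ if $\theta<k^{-1/2}$, and $U(f)\to1$ if $\theta>k^{-1/2}$.*

The threshold is $m=2\log N/\log\frac k{k-1}$. If $Y$ is a function of $X$, then $U(f)$ is the largest total variation distance from $P$ to a member of $\mathcal E$. The class then passes abruptly from containing almost completely wrong links to containing only almost correct ones.

## 5 Consequences for cell-type experiments

These results suggest a way to choose the further experiments proposed in [1]. Suppose every experiment enriches every type by an independent Gaussian amount. For small $\rho$, Corollary 4 gives a relative width of about $2\sqrt{2\log N/m}$. Relative precision $\epsilon$ then costs order $\epsilon^{-2}\log N$ experiments.

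The design of Appendix A confines each experiment to one small group of types. It needs only order $\epsilon^{-1}\log N$ experiments. For fixed small $\epsilon$ and large $N$, Theorem 2 shows that this order is optimal. The gain depends on having selective lines, which a given Cre library may not provide.

## 6 Conclusions

Identifying every link takes $N_X$ experiments, but bounding an error rate to fixed relative precision takes only order $\log N_X$. For the noisy copy, no design needs fewer. Under Gaussian designs and the frequency condition of Theorem 3, one convex program describes the whole logarithmic regime.

Three limits remain. We have not treated sampling error. Theorem 3 has a fixed additive tolerance, so it does not resolve individual entries of vanishing probability. Finally, we have not closed the half-bit gap in Theorem 1.

## References

[1] J. Loper, T. Bakken, U. Sumbul, G. Murphy, H. Zeng, D. Blei, L. Paninski. Unpaired measurement integration using Markov Link Intervals. Preprint, 2019.

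[2] G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.*, 1982.

[3] Y. Fan, E. Guerre, D. Zhu. Partial identification of functionals of the joint distribution of potential outcomes. *J. Econometrics*, 2017.

[4] F. Schur, N. Pfister, P. Ding, S. Mukherjee, J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

[5] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[6] M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 1992.

[7] V. Kaibel. Low-dimensional faces of random 0/1-polytopes. arXiv:math/0311393.

[8] M. Brückerhoff, N. Juillet. Instability of martingale optimal transport in dimension $d\ge2$. *Electron. Commun. Probab.*, 2022.

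[9] F. Mattesini, J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[11] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 2022.

[12] J. Zou, J. Chen, A. Özgür, J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041.

[13] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.

[14] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.

[15] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

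[16] Y. Malykhin. On the structure of low-rank matrices that approximate the identity matrix. arXiv:2412.09302.

[17] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[18] Y. Bai, X. Wu, A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inform. Theory*, 2023.

## A Design details

Put $R=N/N_L$, $B=\lfloor N_L/(17\log R)\rfloor$ and $d=\lceil8\log\lceil N/B\rceil\rceil$. For $C$ large, the hypotheses of Theorem 2 give $B\ge1$ and $\lceil N/B\rceil\le R^2$. Hence $B(d+1)\le N_L$ and $1/B\le34r$.

1. Split the types uniformly at random into $B$ groups whose sizes differ by at most one. Two given types share a group with probability at most $1/B$.
2. Within each group, give the types binary words of length $d$ at pairwise relative Hamming distance at least $1/4$. A greedy choice succeeds, because by Hoeffding's inequality each word excludes at most a fraction $e^{-d/8}$ of all words.
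3. Given $X=x$, draw $j$ uniformly from $\{1,\dots,d\}$. Let $L$ report the group of $x$, together with $j$ if bit $j$ of its word is $1$, and with $0$ otherwise.

Labels can be split at random to reach exactly $N_L$ values. The functions $\Pr(L=\ell\mid X=\cdot)$ span the group indicators and their products with each bit.

## B Proofs

For vectors indexed by types, write $v\cdot u=\sum_xv(x)u(x)$. For $v\ge0$, write $|v|$ for its total mass.

### B.1 Theorem 1 (Capacity)

Center the design so that $\sum_xp_xa_x=0$. For a probability vector $\nu$, put $z_\nu=\sum_x\nu(x)a_x$.

**Lemma 6 (Localization).** *For every $t\ge0$ there is a finitely supported random probability vector $\nu$ with*
$$\mathbb E\nu=p,\qquad \mathbb E[\nu(x)z_\nu]=(1-e^{-t})p_xa_x\ \text{ for all }x,\qquad \mathbb E\,\mathrm{KL}(\nu\|p)\le mt/2 .$$

*Proof.* The possible values of the three expectations form the convex hull of a compact set in finite dimension, so they form a compact set. Fix $\eta>0$. Call $t$ attainable if the statement holds with $m/2+\eta$ in place of $m/2$. The attainable set is closed and contains $0$.

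Suppose $\nu$ attains $t$. For each of its finitely many values, choose an $L^2(\nu)$-orthonormal basis $\phi_1,\dots,\phi_d$ of the mean-zero affine functions of $a_x$. Here $d\le m$. With independent uniform signs $\xi_i$, set
$$\nu'=\nu\Big(1+\sqrt h\sum_i\xi_i\phi_i\Big).$$
For small $h>0$ this is a probability vector, with conditional mean $\nu$. Expanding $a-z_\nu$ in the basis gives
$$\mathbb E[\nu'(x)z_{\nu'}\mid\nu]=\nu(x)\big(z_\nu+h(a_x-z_\nu)\big).$$
A Taylor expansion gives
$$\mathbb E[\mathrm{KL}(\nu'\|p)\mid\nu]=\mathrm{KL}(\nu\|p)+hd/2+O(h^{3/2}).$$
So $\nu'$ attains $t-\log(1-h)$ for all small $h$. It follows that every $t$ is attainable. Let $\eta\to0$ and use compactness. ∎

*Upper bound.* Write $P=(1-c)P^0+c\,p\otimes w$, where $P^0\in\Pi$. Take $\nu$ from Lemma 6 with $t=\log(1/c)$. Given $\nu$, draw $X$ and $X'$ independently from it, and then draw $Y$ from $P^0(\cdot\mid X')$. The law $Q$ of $(X,Y)$ lies in $\Pi$.

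The lemma says that $\mathbb E[a_X\mid X']=(1-c)a_{X'}$. Therefore
$$\sum_xQ(x,y)a_x=(1-c)\sum_xP^0(x,y)a_x=\sum_xP(x,y)a_x,$$
so $Q\in\mathcal E$. By data processing, $I_Q(X;Y)\le I(X;\nu)\le\frac m2\log\frac1c$.

*Lower bound.* Take noisy copies with $N\to\infty$. Choose centered designs whose empirical laws converge, with second moments, to $\mathcal N(0,I_m)$. Every $Q\in\mathcal E$ satisfies $\mathbb E_Q\langle a_X,a_Y\rangle=(1-c)\mathbb E\|a_X\|^2$.

Any subsequential limit of the laws of $(a_X,a_Y)$ is thus a coupling $(Z,Z')$ of standard Gaussians with $\mathbb E\|Z-(1-c)Z'\|^2=mc(2-c)$. The Gaussian maximum-entropy bound gives $I(Z;Z')\ge-\frac m2\log(c(2-c))$. Data processing and lower semicontinuity of mutual information finish the proof. ∎

### B.2 Theorem 2 (Optimal width)

*Part 1.* Use the design of Appendix A. For $x'$ in the group of $x$, let $D$ be the relative distance between their words, and set $\psi_x^+(x')=1-D$ and $\psi^-_x(x')=1-4D$. Set both to zero outside the group. Then
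$$\psi_x^-(x')\le\mathbf 1\{x'=x\}\le\psi_x^+(x').$$
Both functions lie in the span described in Appendix A. So the sums $\sum_{x'}Q(x',y)\psi_x^\pm(x')$ are constant over $Q\in\mathcal E$, and they bracket $Q(x,y)$.

The two sums differ by at most $3\sum P(x',y)$, where $x'$ runs over the other members of the group. The expectation of this is at most $3P(X\ne x,Y=y)/B$. Dividing by $p_x$ gives the first claim. Summing over $x=y$ gives the second.

*Part 2.* Let $f=\mathbf 1\{x\ne y\}$ and $\Delta=U(f)-\mathbb E_Pf$. Both widths are at least $\Delta$. Since $r\le1$, we may assume $\Delta\le1/8$.

Let $s$ be optimal in (1). Then $s-f\ge0$, and
$$\Delta=\frac{1-c}N\sum_xs(x,x)+\frac c{N^2}\sum_{x,y}(s-f)(x,y).$$
Hence $W=\{x:s(x,x)\le1/2\}$ has at least $N/2$ elements. For $K\ge1$, define
$$F(K)=\min\{\nu^Ts\nu+K\|\nu\|^2:\ \nu\text{ a probability vector on }W\}.$$
Since $\nu^Ts\nu\ge1-\|\nu\|^2$, we have $F(1)\ge1$. The uniform vector on $W$ gives
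$$F(K)\le1+4\Delta/c+2K/N.\tag{2}$$

Let $\nu_K$ be a minimizer, with support $T$ of size $n$. On zero-sum vectors $v$ supported in $T$, consider the quadratic form
$$v^Tsv=\Big\langle\sum_yv(y)\nabla g_y,\ \sum_xv(x)a_x\Big\rangle .$$
It vanishes on a subspace of codimension at most $m$, so it has at most $m$ negative eigenvalues. By second-order optimality, each eigenvalue is at least $-K$. Its trace therefore satisfies
$$-Km\le\Big(1-\frac1n\Big)\sum_{x\in T}s(x,x)-\frac1n\sum_{x\ne y\in T}s(x,y)\le-\frac{n-1}2 .$$
Thus $n\le2KN_L$, and $\|\nu_K\|^2\ge1/(2KN_L)$.

The function $F$ is concave, with $F'(K)=\|\nu_K\|^2$ almost everywhere. Integrating gives $F(K)\ge1+(\log K)/(2N_L)$. Compare this with (2) at $K=N/(4N_L)$. Provided $C\ge121$,
$$\Delta\ge\frac c{8N_L}\log\frac N{4eN_L}\ge\frac{cr}{16}.\qquad∎$$

### B.3 Theorem 3: preliminaries

In $\theta_n$ and $\Theta_n$, the index $n$ is now a fixed multiple of $m$. All $o(1)$ terms are uniform over types and columns. Put $\theta_n^*=\theta_n(1/N)$, which has a limit in $(0,1)$. In particular $\theta_m^*\to\theta=\sqrt{1-e^{-2\rho}}$. Put $\tilde\theta_n=\min(\theta_n,\theta_n^*)$. We use three facts.

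**(F1)** The function $\theta_n$ is decreasing, and $|\theta_n(t)^2-\theta_n(t')^2|\le\frac2n|\log(t/t')|$. So multiplying its argument by $e^{o(m)}$ changes it by $o(1)$. Also $\max_tt\theta_n(t)=o(1)$.

**(F2)** We have $\Theta_n(q)=\sum_xq(x)\tilde\theta_n(q(x))+o(1)$. This follows from (F1), since entries below $1/(mN)$ have total mass at most $1/m$.

**(F3)** For fixed $\tau<\tau'$ there is $\kappa>0$ with $\tilde\theta_{\tau m}\ge(1+\kappa)\tilde\theta_{\tau'm}$. Indeed, $(1-e^{-z/\tau})/(1-e^{-z/\tau'})$ is bounded away from $1$ on bounded sets of $z>0$.

**Lemma 7 (Creating slack).** *Fix $0<\tau<\tau'$ and $\epsilon\in(0,1)$. Suppose $Q\in\Pi$ satisfies*
$$\sum_yw_y\big(\|Q_y-P_y\|-\Theta_{\tau'm}(Q_y)\big)_+\to0.\tag{3}$$
*Then there is $\delta>0$ such that, for large $m$, some $Q'\in\Pi$ within total variation $4\epsilon$ of $Q$ and some set $\mathcal A$ of columns satisfy the following:*

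- *$\mathcal A$ is empty or $w(\mathcal A)\ge\epsilon$;*
- *$Q'_y=P_y$ for $y\notin\mathcal A$;*
- *$\|Q'_y-P_y\|\le\Theta_{\tau m}(Q'_y)-\delta$ for $y\in\mathcal A$.*

*Proof.* Put $i_y=(Q_y-P_y)_+$ and $o_y=(P_y-Q_y)_+$. By Markov's inequality, the violation in (3) is uniformly $o(1)$ outside columns of total weight $o(1)$. Let $\mathcal A$ consist of the nonexceptional columns with $|i_y|\ge\epsilon$. Then $\sum_{y\notin\mathcal A}w_y|i_y|\le\epsilon+o(1)$. If $w(\mathcal A)<\epsilon$, take $Q'=P$ and the empty set.

Otherwise put $I=\sum_{\mathcal A}w_yi_y$ and $O=\sum_{\mathcal A}w_yo_y$. Since $P$ and $Q$ have the same marginals, $|(I-O)_+|\le\epsilon+o(1)$. For $y\in\mathcal A$, define entrywise
$$i'_y=(1-\epsilon)\min(1,O/I)\,i_y,\qquad\lambda_y=|i_y|-|i'_y|\ge\epsilon^2 .$$
The leftover $R=O-\sum_{\mathcal A}w_yi'_y$ satisfies $0\le R\le p$ and
$$\epsilon^3\le|R|=\sum_{\mathcal A}w_y\lambda_y\le2\epsilon+o(1).$$
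Put $\nu=R/|R|$ and $s_y=P_y-o_y+i'_y$, so that $0\le s_y\le Q_y$. Set $Q'_y=s_y+\lambda_y\nu$ on $\mathcal A$, and $Q'_y=P_y$ elsewhere. Then $Q'\in\Pi$, and its distance from $Q$ is at most $3\epsilon+o(1)$.

Since $\max\nu\le e^{o(m)}/N$, we have $\|Q'_y-P_y\|\le\|Q_y-P_y\|+o(1)$. With $n=\tau'm$, concavity and (F1) give
$$\Theta_n(Q'_y)\ge\sum_xs_y(x)\tilde\theta_n(Q_y(x))+\lambda_y\theta_n^*-o(1).$$
Here normalizing $s_y$ costs $o(1)$ if $|s_y|\ge1/m$, and the sum is negligible otherwise. By (F2), the right side is at least $\max\{\Theta_n(Q_y),\epsilon^2\theta_n^*\}-o(1)$. Now (F2) and (F3) give
$$\Theta_{\tau m}(Q'_y)\ge\|Q'_y-P_y\|+\kappa\epsilon^2\theta_n^*-o(1).\qquad∎$$

### B.4 Theorem 3: the upper bound

Suppose that, along a subsequence, the event $\mathcal B=\{U(f)>V_{(1-\epsilon)m}(f)+\epsilon\}$ has probability bounded away from zero. Let $Q^a\in\mathcal E$ be a measurable maximizer. Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal B]$, and put $Q=\mathbb E'Q^a\in\Pi$. Then $\mathbb E_Qf\ge V_{(1-\epsilon)m}(f)+\epsilon$. We prove (3) with $\tau'=1$. Lemma 7, with $\tau=1-\epsilon$ and tolerance $\epsilon/8$, then gives a contradiction.

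Fix $y$ with $v=P_y-Q_y\ne0$. Put $t_x=v(x)/\|v\|$ and $G=\sum_xt_xa_x$, a standard Gaussian vector. Let $c_x$ be the cosine between $a_x$ and $G$. Uniformly in $x$, we have $\mathbb E'|c_x-t_x|=o(1)$.

Membership in $\mathcal E$ says that $\|v\|G=\sum_x(Q^a_y-Q_y)(x)\,a_x$. Take the inner product with $G/(\sqrt m\|G\|)$ and apply $\mathbb E'$. This gives
$$\|v\|=\sum_x\mathbb E'\big[Q^a_y(x)(c_x-t_x)\big]+e_y,\qquad\sum_yw_y|e_y|\to0.\tag{4}$$
We replaced $\|a_x\|/\sqrt m$ by $1$ here. That is valid on average because $\sum_yw_yQ^a_y=p$ for every design.

Fix a small $\eta>0$. At most $\eta^{-2}$ types have $|t_x|>\eta$, so they contribute $o(1)$ to (4). For the other types, let $c'_x$ be the cosine between the independent vectors $a_x$ and $G-t_xa_x$. If $\|a_x\|\le2\sqrt m$ and $\|G\|\ge\sqrt m/2$, then $c_x-t_x\le c'_x+9\eta$. Failures of these norm bounds can be absorbed into $e_y$.

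For $0\le z\le1$, the spherical cap bound gives $\Pr(c'_x\ge z)\le(1-z^2)^{(m-1)/2}$. Put $q=Q_y(x)$ and $z=\theta_m(q)+\eta$. If $z\le1$, then $q^{1/m}\ge\eta$ and $1-z^2\le q^{2/m}(1-\eta^2)$. In all cases, therefore,
$$\Pr(c'_x\ge z)\le q\,\eta^{-1}(1-\eta^2)^{(m-1)/2}=q\cdot o(1).$$
Since $0\le Q^a_y(x)\le1$ and $\mathbb E'Q^a_y(x)=q$, we get
$$\mathbb E'[Q^a_y(x)c'_x]\le q\big(\theta_m(q)+\eta+o(1)\big).$$
Summing gives $\|v\|\le\Theta_m(Q_y)+10\eta$, up to an error whose average vanishes. As $\eta$ is arbitrary, (3) follows. ∎

### B.5 Theorem 3: the lower bound

We show that every feasible point of (1) has a large value. Dual variables can be enormous on atypical types, so the first task is to control them.

**Lemma 8 (Contraction of convex functions).** *Fix $k$ and $0<\theta_0<\theta$. Let $\nu$ be a deterministic probability distribution on finitely many probability vectors $q_j$. Suppose each $q_j$ has at most $k$ nonzero entries and $\|q_j\|\le\theta_0$. Suppose also that $\nu\{j:q_j(x)>0\}\le e^{o(m)}/N$ for all $x$. Put $b_j=\sum_xq_j(x)a_x$.*

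*There is $\kappa>0$ such that, with probability tending to one, some weights $0\le\nu'\le\nu$ of mass $1-o(1)$ have the following property. Every convex $\varphi:\mathbb R^m\to[0,\infty)$ with $\varphi(0)=0$ satisfies*
$$\sum_j\nu'_j\varphi(b_j)\le(1-\kappa)\Phi,\qquad\max_{\|z\|\le1}\varphi(z)\le20\Phi,$$
*where $\Phi=\sum_{j,x}\nu'_jq_j(x)\varphi(a_x)$.*

*Proof.* Fix $t\in(\theta_0,\theta)$. Two independent uniform directions have cosine at least $t$ with probability $\sigma=(1-t^2)^{m/2}e^{o(m)}$. Put $n_0=\lceil\sqrt{N/\sigma}\rceil$. Both $n_0\sigma$ and $N/n_0$ grow exponentially in $m$. Choose a small $\kappa>0$ with $(1+\kappa)\theta_0\le(1-3\kappa)(1-2\kappa)t$.

Draw $n_0$ indices from $\nu$, independently of each other and of the design. Discard draws whose support meets that of another draw. With probability tending to one, this discards a fraction $o(1)$. Condition on such draws. The remaining draws involve independent, rotation-invariant blocks of Gaussian vectors.

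*Keep* a remaining draw $i$ if $\|b_i\|\le(1+\kappa)\theta_0\sqrt m$ and all its types have $(1-\kappa)\sqrt m\le\|a_x\|\le2\sqrt m$. Each is kept with probability $1-o(1)$. Put $\mu=n_0^{-1}\sum_{\text{kept}}q_i$ and $\Phi_0=\sum_x\mu(x)\varphi(a_x)$.

A half-space meeting the unit ball has Gaussian measure above $0.15$. Symmetrization over blocks and Sauer's lemma bound the expected uniform deviation over half-spaces by $O(\sqrt{m\log n_0/n_0})$, before blocks are dropped for their norms. So with probability tending to one, every such half-space has $\mu$-mass at least $0.1$. Since $\varphi\ge\varphi(z)$ on some half-space containing $z$,
$$\max_{\|z\|\le1}\varphi(z)\le10\Phi_0.\tag{5}$$

For kept $i$, let $\lambda_i$ be $\mu/\sigma$ restricted to the types outside block $i$ with $\cos(a_x,b_i)\ge t$. Given block $i$, the mass $|\lambda_i|$ has mean at most $1$. By rotation invariance, the conditional mean of $\sum_x\lambda_i(x)a_x$ points along $b_i$ and has length at least $(1-2\kappa)t\sqrt m$. Given $a_x$, the number of other blocks $i$ with $\cos(a_x,b_i)\ge t$ has mean at most $n_0\sigma$.

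All three quantities are sums over independent blocks, and $n_0\sigma$ is exponentially large. Bernstein's inequality and a union bound show that, with probability tending to one, every such count is at most $(1+o(1))n_0\sigma$, and every kept $i$ has
$$|\lambda_i|\le1+o(1),\qquad b_i=\alpha_i\sum_x\lambda_i(x)a_x+z_i,\qquad0\le\alpha_i\le1-3\kappa,\qquad\|z_i\|=o(1).$$
This writes $b_i$ as a convex combination of the $a_x$, a unit vector with weight $o(1)$, and the origin. Apply $\varphi$, sum over $i$, and use the counts and (5):
$$n_0^{-1}\sum_{\text{kept}}\varphi(b_i)\le(1-\kappa)\Phi_0.\tag{6}$$

The success event does not depend on $\varphi$. Let $\nu'_j$ be the expectation, given the design, of its indicator times the fraction of draws that equal $j$ and are kept. Then $\nu'\le\nu$ and $\mathbb E|\nu'|\to1$. The conditional success probability exceeds $1/2$ with probability tending to one. Averaging (5) and (6) proves the lemma. ∎

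Apply Lemma 7 to a maximizer for $V_{(1+\epsilon)m}(f)$, with $\tau=1$ and tolerance $\epsilon/8$. Call the result $Q,\mathcal A,\delta$. It suffices to show that $U(f)\ge\mathbb E_Qf-\epsilon/2$ with probability tending to one. This is immediate if $\mathcal A$ is empty. Otherwise $w(\mathcal A)\ge\epsilon/8$, and we put
$$\pi=\sum_{\mathcal A}w_yP_y=\sum_{\mathcal A}w_yQ_y\le p.$$
The random statements below hold with probability tending to one.

**Step 1: splitting the columns.** Choose constants $\eta\in(0,\epsilon/8)$, $\gamma\in(0,\rho)$ and an integer $k\ge4/\eta$ with
$$3\eta+\sqrt{2\gamma}+2\sqrt{2/k}\le\delta/2 .$$
For $y\in\mathcal A$, write $(1-\eta)Q_y=h_y+\ell_y$, where $\ell_y$ is the part on which $Q_y(x)\le e^{-\gamma m}$.

Round $P_y$ and $h_y$ randomly to multiples of $1/k$. To do so, lay the entries end to end and count the points of a uniformly shifted grid of spacing $1/k$. This is unbiased. It moves each entry and the total mass by at most $1/k$, preserves total mass one, and moves the vector by at most $\sqrt{2/k}$ in norm.

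Index by $j$ the pairs consisting of $y$ and a rounding outcome $(P_j,h_j)$. Let $w_j$ be $w_y$ times the probability of the outcome. Write $\ell_j,g_j,f_j,s_j$ for $\ell_y,g_y,f(\cdot,y),s(\cdot,y)$. Then
$$\sum_jw_jP_j=\pi,\qquad\sum_jw_j(h_j+\ell_j)=(1-\eta)\pi,\qquad|h_j|+|\ell_j|\le1-\tfrac34\eta.\tag{7}$$

Put $v_j=P_j-h_j$. It is nonzero, so $\|v_j\|\ge1/k$. Entries of $Q_y$ above $e^{-\gamma m}$ contribute at most $\sqrt{2\gamma}$ to $\Theta_m(Q_y)$. The slack $\delta$ and (F2) therefore give
$$\|v_j\|\le(1-\eta)\sum_x\ell_j(x)\tilde\theta_m(Q_y(x)).$$
Choose $0\le t_{jx}\le(1-\eta)\tilde\theta_m(Q_y(x))$ with $\sum_x\ell_j(x)t_{jx}=\|v_j\|$.

On the support of $\ell_j$, the number $\tilde\theta=\tilde\theta_m(Q_y(x))$ satisfies
$$\tilde\theta^2\ge1-e^{-2\gamma},\qquad 1-t_{jx}^2\ge(1-\tilde\theta^2)(1+\eta\tilde\theta^2),\qquad 1-\tilde\theta^2\ge Q_y(x)^{2/m}.$$
Hence, for a constant $\kappa_1>0$,
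$$\ell_j(x)(1-t_{jx}^2)^{-m/2}\le e^{-2\kappa_1m}.\tag{8}$$

**Step 2: bounding the dual.** Take an optimal $s$ in (1), and put $\varphi=\max_y(-g_y)$. Transfer a supporting affine function of $\varphi$ at $0$ from $u$ to the $g_y$. This leaves $s$ unchanged and makes $\varphi\ge0$ with $\varphi(0)=0$. Since $s\ge0$, we have $u(x)\ge\varphi(a_x)\ge0$.

By (7), $|(v_j)_+|\ge|\ell_j|$. So the probability vector $(v_j)_+/|(v_j)_+|$ has norm at most $(1-\eta)\theta_m^*$. Mix it with $P_j$, giving $P_j$ a small constant weight $\eta'$. The result $q_j$ satisfies $\eta'P_j\le q_j\le kP_j$ and $\|q_j\|\le\theta_0<\theta$.

Lemma 8 applies with $\nu_j=w_j/w(\mathcal A)$, because $\nu\{j:q_j(x)>0\}\le8kp_x/\epsilon$. Using $-\varphi\le g_j$ and $\mathbb E_Ps\le1$, we get
$$\kappa\sum_j\nu'_j\,q_j\cdot u\le\sum_j\nu'_j\big(q_j\cdot u-\varphi(b_j)\big)\le\sum_j\nu'_j\,q_j\cdot s_j\le8k/\epsilon .$$
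Put $\pi'=w(\mathcal A)\sum_j\nu'_jP_j\le\pi$. For a constant $C_0$, we have shown that
$$|\pi-\pi'|=o(1),\qquad\pi'\cdot u\le C_0,\qquad\max_{\|z\|\le1}\varphi(z)\le C_0.\tag{9}$$
In particular, $g_j(0)\ge0$ and $\|\nabla g_j\|\le g_j(0)+C_0$.

Let $\sigma\ge0$ be a vector on types, and put $z=\sum_x(P_j-\sigma)(x)a_x$. Then
$$\sum_xP_j(x)g_j(a_x)=\sum_x\sigma(x)g_j(a_x)+(1-|\sigma|)g_j(0)+\langle\nabla g_j,z\rangle.$$
Since $g_j(a_x)\ge f_j(x)-u(x)$, it follows that
$$P_j\cdot s_j\ge P_j\cdot u+\sigma\cdot(f_j-u)-C_0\|z\|\qquad\text{whenever }|\sigma|+\|z\|\le1.\tag{10}$$

**Step 3: tilting the small entries.** Let $H_j$ be the union of the supports of $P_j$ and $h_j$. It has at most $2k$ elements, so $\ell_j(H_j)=o(1)$. Put $G_j=\sum_xv_j(x)a_x/\|v_j\|$.

For $x\notin H_j$, let $K_{jx}$ be the density of $\mathcal N(t_{jx}G_j,(1-t_{jx}^2)I)$ relative to $\mathcal N(0,I)$, evaluated at $a_x$. Define
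$$\omega_j(x)=\ell_j(x)K_{jx}\,\mathbf 1\{\ell_j(x)K_{jx}\le e^{-\kappa_1m}\},\qquad\xi_{jx}=a_x-t_{jx}G_j,$$
and set $\omega_j=0$ on $H_j$.

Under the law tilted by $K_{jx}$, the variable $\log K_{jx}+\frac m2\log(1-t_{jx}^2)$ is half the difference of two $\chi^2_m$ variables. By (8), truncation has exponentially small tilted probability. Given the vectors indexed by $H_j$, the weights $\omega_j(x)$ are independent and at most $e^{-\kappa_1m}$.

Each sum below therefore has exponentially small conditional variance and truncation bias, in expectation. By Markov's inequality, outside indices $j$ of total weight $o(1)$,
$$\begin{gathered}|\omega_j|=|\ell_j|+o(1),\qquad\omega_j\cdot f_j=\ell_j\cdot f_j+o(1),\qquad\sum_x\omega_j(x)t_{jx}=\|v_j\|+o(1),\\ \Big\|\sum_x\omega_j(x)\xi_{jx}\Big\|=o(1),\qquad\sum_x\omega_j(x)\xi_{jx}\xi_{jx}^T\preceq(1+o(1))I.\end{gathered}\tag{11}$$

We also need the total load $\Omega=\sum_jw_j\omega_j$. The kernel $K_{jx}$ is symmetric in $G_j$ and $a_x$, so $\mathbb E[K_{jx}\mid a_x]=1$. Hence $\mathbb E[\Omega(x)\mid a_x]\le\sum_jw_j\ell_j(x)$.

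Given $a_x$, the weights $\omega_j(x)$ and $\omega_{j'}(x)$ are independent unless $H_j$ meets $H_{j'}$. By (7), such $j'$ have total weight at most $4k^2\max p$. Thus
$$\mathbb E\operatorname{Var}(\Omega(x)\mid a_x)\le4k^2p_x(\max p)\,e^{-\kappa_1m}.$$
The square roots of these bounds sum to at most $2k(N\max p\cdot e^{-\kappa_1m})^{1/2}=o(1)$. Therefore
$$\Big|\Big(\sum_jw_j(h_j+\omega_j)-(1-\eta)\pi\Big)_+\Big|=o(1).\tag{12}$$

**Step 4: avoiding large dual values.** Fix a small constant $\zeta>0$ and a large integer $J$. We have $\sum_{i=1}^J2^i\mathbf 1\{u>2^i\}\le2u$. So by (9), some $M\in\{2,4,\dots,2^J\}$ satisfies
$$M\pi(S)\le2C_0/J+o(1),\qquad\text{where }S=\{x:u(x)>M\}.$$
Call $j$ *usable* if (11) holds, $h_j(S)=0$ and $\omega_j(S)\le\zeta$. By (7), (12) and Markov's inequality, the other indices have total weight
$$W\le(k+1/\zeta)\pi(S)+o(1).$$

For usable $j$, put
$$\alpha_j=\frac{\|v_j\|}{\sum_{x\notin S}\omega_j(x)t_{jx}},\qquad\sigma_j=h_j+\alpha_j\omega_j\mathbf 1_{S^c}.$$
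Since $\|v_j\|\ge1/k$, a small enough $\zeta$ gives $|\alpha_j-1|\le\eta/8$, and hence $|\sigma_j|\le1-\eta/2$. The choice of $\alpha_j$ cancels the terms in $G_j$:
$$z_j=\sum_x(P_j-\sigma_j)(x)a_x=-\alpha_j\sum_{x\notin S}\omega_j(x)\xi_{jx}.$$
By (11) and Cauchy–Schwarz on $S$, we have $\|z_j\|\le2\sqrt\zeta$. So (10) applies once $2\sqrt\zeta\le\eta/2$.

Put $\bar u=\min(u,M)$, which equals $u$ on the support of $\sigma_j$. By (7), (11) and (12), sums over usable $j$ satisfy
$$\sum w_jP_j\cdot u\ge\pi\cdot\bar u-MW,\qquad\sum w_j\sigma_j\cdot u\le\pi\cdot\bar u+o(1),$$
$$\sum w_j\sigma_j\cdot f_j\ge\sum_{y\in\mathcal A}w_y\,Q_y\cdot f(\cdot,y)-2\eta-W-o(1).$$

Now use (10) for usable indices, $s\ge0$ for the other indices, and $s\ge f$ for columns outside $\mathcal A$. This gives
$$U(f)=\mathbb E_Ps\ge\mathbb E_Qf-2\eta-2C_0\sqrt\zeta-\frac{4C_0(k+1/\zeta)}J-o(1).$$
The constant $C_0$ does not depend on $\zeta$ or $J$, and $2\eta<\epsilon/4$. Choosing $\zeta$ small and then $J$ large makes the total loss less than $\epsilon/2$. ∎

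### B.6 Corollaries 4 and 5

By (F1) and (F2), a probability vector $q$ with mass $e$ outside a set of bounded size has $\Theta_n(q)\le e\theta_n^*+o(1)$.

For the noisy copy, let a feasible point of $V_n$ have off-diagonal column masses $e_y$. Its diagonal entries give $|e_y-c|\le e_y\theta_n^*+o(1)$. Averaging gives the same inequality for its error rate. Conversely, the noisy copy $Q$ with parameter $e\in[0,1]$ has $\|Q_y-P_y\|\le|e-c|$. Concavity gives $\Theta_n(Q_y)\ge e\theta_n^*$. So $Q$ is feasible whenever $|e-c|\le e\theta_n^*$.

For coarse classes, a feasible column with mass $e_y$ outside the true support satisfies
$$e_y/\sqrt k\le\|Q_y-P_y\|\le e_y\theta_n^*+o(1).$$
This forces $e_y=o(1)$ if $\lim\theta_n^*<k^{-1/2}$. If the inequality is reversed, then $p\otimes w$ is feasible, because $\|p-P_y\|\le k^{-1/2}+o(1)$ and $\Theta_n(p)\ge\theta_n^*-o(1)$. It puts mass at most $k\max p=o(1)$ on the true support.

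Both corollaries follow from Theorem 3 on letting $\epsilon\to0$. ∎
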